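# Revising and Comparing Risk Scores by Calibration Error without Smoothness of the Outcome Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether squared calibration error can guide the revision of a risk model when the outcome depends on the covariates in an arbitrary way. In this setting, the calibration error of a fixed continuous score has no uniformly consistent estimator. We show that one can nevertheless learn a score that is nearly as well calibrated as the best member of a model. Random search has regret $O(1/\log n)$ in smooth parametric models that are monotone in one covariate and satisfy a transversality condition. This rate is minimax optimal for logistic and Cox equations. For these equations we also study the paired comparison of two arbitrarily close scores, on average over the original coefficients. Relative to the size of the revision, the minimax error does not vanish with two covariates, has order $n^{-2/5}$ with three, and has order $n^{-1/2}$ with four or more. Throughout, we assume at least two bounded covariates with a bounded joint density, a score density bounded below where calibration is assessed, and conditionally independent censoring with a known distribution. The risk bounds extend to estimated censoring weights with an additive error.

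## 1. Introduction

Clinical risk equations are revised repeatedly. When an equation misstates risk in a new population, investigators change its coefficients, compare the versions, and recommend the better calibrated one. Yadlowsky et al. (2019) gave this practice a population target, the mean squared calibration error. They estimated it from censored data for one fixed score, assuming twice differentiable conditional distributions. They suggested using it to compare and revise models, and asked how it should be combined with predictive accuracy. We study these questions with no assumption on how the outcome depends on the covariates.

Let $T$ be an event time, $t_0$ a landmark time, and $X\in\mathbb R^d$ a covariate vector. Consider the scores

$$m_\beta(x)=g\{s_\beta(x)\},\qquad \beta\in\Theta\subset\mathbb R^k,$$

where $g$ is a strictly increasing link. Logistic and Cox equations have a linear index $s_\beta$. With $S_\beta=s_\beta(X)$ and a weight function $w$, the calibration curve and calibration error are

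$$\gamma_\beta(s)=P(T\le t_0\mid S_\beta=s),\qquad \theta(\beta)=\mathbb E\big[w(S_\beta)\{g(S_\beta)-\gamma_\beta(S_\beta)\}^2\big].\tag{1}$$

The natural plan is to estimate $\theta(\beta)$ and minimize it. There are two obstacles. First, the calibration error of a fixed continuous score cannot be estimated uniformly over outcome distributions (Gupta et al., 2020; Lee et al., 2023). Second, it is unstable under small changes of the score (Błasiok et al., 2023).

Earlier work avoids these obstacles in three ways. One is to assume that the calibration curve is Hölder smooth (Lee et al., 2023; Sun et al., 2024) or of bounded variation (Ciosek et al., 2026; Chatterjee and Barber, 2026). Another is to discretize the score (Kumar et al., 2019) or add noise to each prediction (Chidambaram et al., 2024; Ciosek et al., 2026). A third is to change the metric (Błasiok et al., 2023; Rossellini et al., 2025). We keep the metric (1), and require the revised score to be an ordinary member of the model.

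**Technical Significance** Our main result says that a deep minimum of $\theta$ cannot be arbitrarily narrow. Under the conditions on the covariates and model in Section 2.3, and for every outcome distribution, a fraction at least $e^{-A/\varepsilon}$ of $\Theta$ is within $\varepsilon$ of the best calibration error, for a constant $A$. Revision is therefore possible although uniform convergence fails. For linear indices the exponential is unavoidable, and finding an $\varepsilon$-optimal score takes $\log n\asymp1/\varepsilon$. For linear indices we also show that paired comparisons, averaged over $\Theta$, attain the parametric rate exactly when $d\ge4$.

The proofs use the classical fact that typical projections of a density are smoother than the density itself (Marstrand, 1954; Peres and Schlag, 2000). That fact describes a typical score and says nothing about the best one. We reach the best score by decomposing calibration error into nonnegative contributions from different resolutions, and then pigeonholing over scales in the manner of Bourgain (1986).

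**Clinical Relevance** Guidelines publish an explicit equation, so a revision that keeps its form is easier to adopt than a binned or noisy replacement. Our procedure returns such an equation, along with an estimate of its calibration error that is accurate for every outcome distribution. The lower bounds show that coming close to the *best* equation is a much stronger demand.

## 2. Methods

We observe $n$ independent copies of $(U,D_T,X)$, where $C$ is a censoring time, $U=\min(T,C)$ and $D_T=\mathbf 1_{\{T<C\}}$. Put $G(u,x)=P(C>u\mid X=x)$ and

$$Y=\frac{D_T\mathbf 1_{\{U\le t_0\}}}{G(U,X)}.$$

If $T\perp\!\!\!\perp C\mid X$, then $\mathbb E[Y\mid X]=f(X)$, where $f(x)=P(T\le t_0\mid X=x)$. An *outcome distribution* is any conditional law of $T$ given $X$. Thus $f$ is an arbitrary measurable function with values in $[0,1]$.

### 2.1. Interpretation and choice of criterion

The weighted Brier score is the sum of $\theta$ and the refinement loss $\mathbb E[w\gamma_\beta(1-\gamma_\beta)]$, which is the error left after ideal recalibration (Murphy, 1973). Here and below, functions inside an expectation are evaluated at $S_\beta$. For $\lambda\ge0$, consider

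$$J(\beta)=\theta(\beta)+\lambda\,\mathbb E[w\gamma_\beta(1-\gamma_\beta)]=\ell(\beta)+(1-\lambda)V(\beta),\tag{2}$$

where

$$\ell(\beta)=\mathbb E[w(g^2-2gY+\lambda Y)],\qquad V(\beta)=\mathbb E[w\gamma_\beta^2].$$

The choice $\lambda=0$ gives calibration error and $\lambda=1$ gives the Brier score. Intermediate values give, after rescaling, the Brier score plus a calibration penalty.

The minimax regret of revision is

$$\mathcal R_n(\lambda)=\inf_{\widehat\beta}\ \sup\ \mathbb E\big[J(\widehat\beta)-\inf_\Theta J\big].$$

The supremum is over outcome distributions, and $\widehat\beta\in\Theta$ may be randomized.

For comparison, let $\delta(\beta,a)=\theta(\beta+a)-\theta(\beta)$ and $\Theta_a=\{\beta\in\Theta:\beta+a\in\Theta\}$. A paired difference of Brier scores has standard error $O(|a|/\sqrt n)$. To see whether calibration error shares this property, define

$$\mathcal C_n=\inf_{\widehat\delta}\ \sup\ \frac1{|a|}\,\mathbb E\int_{\Theta_a}|\widehat\delta(\beta,a)-\delta(\beta,a)|\,d\beta,$$

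where the supremum is over outcome distributions and all $a\ne0$.

### 2.2. Estimators

**Revision.** Draw $M=\lceil n^{1/8}\rceil$ candidates independently and uniformly from $\Theta$. Divide the real line into bins $I$ of width $n^{-1/2}$, with midpoints $s_I$. Writing $\mathbb P_n$ for the sample mean, compute

$$\widehat J(\beta)=\mathbb P_n[w(g^2-2gY+\lambda Y)]+(1-\lambda)\sum_Iw(s_I)\frac{(\mathbb P_n[Y\mathbf 1_{\{S_\beta\in I\}}])^2}{\mathbb P_n[\mathbf 1_{\{S_\beta\in I\}}]},\tag{3}$$

with $0/0=0$. Let $\widehat\beta$ be the candidate with the smallest value.

**Comparison.** Split the sample into three folds of nearly equal sizes $n_1,n_2,n_3$. Let $K$ be a smooth, symmetric, compactly supported probability density. For any function $\psi$, write $\psi_h=h^{-1}\psi(\cdot/h)$. For $j=1,2$, compute

$$(\widehat\rho_j,\widehat p_j)(\beta,s)=\frac1{n_j}\sum_{i\in\text{fold }j}(Y_i,1)\,K_h\{s-s_\beta(X_i)\},\qquad \widehat\gamma_j=\frac{\widehat\rho_j}{\varsigma(\widehat p_j)}.$$

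Here $\varsigma\ge1/(2B)$ is a smooth function with $\varsigma(p)=p$ for $p\ge1/B$, and $B$ is the constant in the assumptions below. Let $\widehat\theta(\beta)$ be the mean over the third fold of

$$\widehat Z_\beta=w\{g^2-2gY+Y(\widehat\gamma_1+\widehat\gamma_2)-\widehat\gamma_1\widehat\gamma_2\},\tag{4}$$

and put $\widehat\delta(\beta,a)=\widehat\theta(\beta+a)-\widehat\theta(\beta)$. This is double cross fitting (Newey and Robins, 2018). We take $h=n^{-2/5}$ if $d=3$ and $h=n^{-3/10}$ if $d\ge4$.

### 2.3. Asymptotic properties and inference

Fix $B\ge1$. "Smooth" means infinitely differentiable.

**Assumption 1** *$T\perp\!\!\!\perp C\mid X$, the function $G$ is known, and $G(t_0,x)\ge1/B$.*

**Assumption 2** *$d\ge2$, and $X$ has a density $q\le B$ supported in the unit ball.*

**Assumption 3** *The functions $g,w:\mathbb R\to[0,1]$ are smooth, and $w$ has compact support. For each $\beta\in\Theta$, the density $p_\beta$ of $S_\beta$ is at least $1/B$ within distance $1/B$ of that support.*

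**Assumption 4** *$\Theta$ is compact and convex with nonempty interior, and $(\beta,x)\mapsto s_\beta(x)$ is smooth on $\mathbb R^k\times\mathbb R^d$. For $\beta\in\Theta$ and $|x|,|y|\le2$,*

$$\partial_{x_1}s_\beta(x)\ge1/B,\qquad |\nabla_\beta s_\beta(x)-\nabla_\beta s_\beta(y)|\ge|x-y|/B.$$

**Assumption 5** *The index is linear: $\beta=(\beta_0,b)\in\mathbb R^{1+d}$ and $s_\beta(x)=\beta_0+b^\top x$. Also, $q(x)\ge1/B$ for $|x|\le1/B$, and $w(\beta_0)>0$ on $\Theta$.*

Assumption 1 conditions on $X$ because many scores are considered at once. Assumptions 2 and 3 keep the density bounds and boundary trimming of Yadlowsky et al. (2019), but do not require any density to be continuous.

Assumption 4 asks that predicted risk increase with one covariate, such as age. Its second inequality is a transversality condition in the sense of Peres and Schlag (2000). That inequality holds whenever the model contains a free linear term in $x$, as in a smooth neural network with a linear skip connection.

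Assumption 5 is used only for the lower bounds and for comparison. Below, $c$ and $A$ denote positive constants that depend only on $d,\Theta,s,g,w,B,\lambda$ and the fixed choices $K,\varsigma$. Bounds involving $n$ hold for all sufficiently large $n$.

**Theorem 1** *Let $0\le\lambda<1$. Under Assumptions 2–4, for every outcome distribution and every $0<\varepsilon\le1$,*

$$\frac{\operatorname{vol}\{\beta\in\Theta:J(\beta)\le\inf_\Theta J+\varepsilon\}}{\operatorname{vol}\Theta}\ge e^{-A/\varepsilon}.$$

*If Assumption 5 also holds, then for each sufficiently small $\varepsilon$ there is an outcome distribution for which this fraction is at most $e^{-c/\varepsilon}$.*

**Theorem 2** *Suppose that Assumptions 1–4 hold.*

*(a) If $0\le\lambda<1$, then for every outcome distribution the random search (3) satisfies*

$$\mathbb E\big[J(\widehat\beta)-\inf_\Theta J\big]\le\frac A{\log n},\qquad \mathbb E|\widehat J(\widehat\beta)-J(\widehat\beta)|\le An^{-1/8}.$$

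*Under Assumption 5, also $\mathcal R_n(\lambda)\ge c/\log n$.*

*(b) If $\lambda=1$, then $\mathcal R_n(\lambda)\le An^{-1/2}$.*

*(c) If $\lambda>1$ and Assumption 5 holds, then $\mathcal R_n(\lambda)\ge c$.*

Part (b) is standard and is included for contrast. The asymmetry between (a) and (c) has a simple source. Fine structure in $f$ that the data cannot detect adds to $V$. It can create tall, narrow peaks of $V$, which a random candidate avoids but an optimizer cannot find. To create a narrow well, it must raise $V$ at every distance from the well, and each dyadic range of distances uses part of a fixed $L^2$ budget.

**Theorem 3** *Under Assumptions 1–5,*

$$\mathcal C_n\ge c\quad(d=2),\qquad \mathcal C_n\asymp n^{-2/5}\quad(d=3),\qquad \mathcal C_n\asymp n^{-1/2}\quad(d\ge4).$$

*The estimator (4) attains the upper bounds.*

*For $d\ge4$, let $\widehat\sigma^2$ be the sample variance of $\widehat Z_{\beta+a}-\widehat Z_\beta$ in the third fold, and set*

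$$\widehat{\mathrm{CI}}=\widehat\delta(\beta,a)\pm\Big(1.96\frac{\widehat\sigma}{\sqrt{n_3}}+\frac{|a|}{\sqrt n\log n}\Big).$$

*If $\beta$ is uniform on $\Theta_a$ and independent of the data, this interval covers $\delta(\beta,a)$ with probability at least $0.95-o(1)$ and has expected length $O(|a|/\sqrt n)$. Both statements are uniform over outcome distributions and over $a\neq0$ with $\operatorname{vol}\Theta_a\ge\frac12\operatorname{vol}\Theta$.*

The proofs are in Appendices A–C. Neither estimator uses $q$, and the lower bounds hold even if $q$ is known.

The threshold in Theorem 3 can be anticipated by counting derivatives. A typical projection has $(d-1)/2$ derivatives, while $\nabla\theta$ behaves like the integrated square of half a derivative. By analogy with Bickel and Ritov (1988), the parametric rate should need $5/4$ derivatives, or $d\ge7/2$.

### 2.4. Estimated censoring weights

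Suppose that $G$ is replaced by $\widehat G\in[1/B,1]$, and let $\kappa_n=\mathbb E\sup_{u\le t_0,\,x}|\widehat G-G|$. Each $Y_i$ changes by at most $B^2\sup|\widehat G-G|$, and (3) changes by at most a multiple of this, uniformly in $\beta$. Hence the upper bounds in Theorem 2 increase by at most $A\kappa_n$. In particular, $\kappa_n=O(1/\log n)$ preserves the regret bound in (a).

If $\widehat G$ is fitted on independent data, the risk bounds in Theorem 3 also increase by at most $A\kappa_n$, as shown in Appendix C. The coverage statement is for known $G$.

## 3. ASCVD Example

The equations for atherosclerotic cardiovascular disease (ASCVD) studied by Yadlowsky et al. (2019) use four continuous covariates: age, total cholesterol, HDL cholesterol and systolic blood pressure. Consider a main-effects Cox equation in these covariates within one stratum of the binary risk factors. Then $d=4$ and $g(s)=1-\exp(-e^s)$. Let $\Theta$ be a box of plausible coefficients, and suppose that Assumptions 1–5 hold after rescaling.

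By Theorem 3, the effect of a small coefficient change on calibration error can be estimated at the same rate as its effect on the Brier score, on average over the box. This would fail if one of the four covariates were dropped. By Theorem 2, one can consistently approach the best calibration error in the box, but only at rate $1/\log n$ in the worst case. This example illustrates the theory; we report no data analysis.

## 4. Discussion

Under our assumptions, calibration error can be minimized over a model even though it cannot be estimated at any prespecified member. For linear indices, Theorem 2 also settles which weightings of calibration and refinement can be optimized. Equal weights allow a parametric rate, extra weight on calibration allows only a logarithmic rate, and extra weight on refinement rules out uniform consistency.

The results have limitations. The comparison guarantees are averages over a fixed set of coefficients. The exponent $1/8$ is not optimized, and the lower bounds are proved only for linear indices. The logarithmic lower bound concerns revisions that stay within the model, so it does not apply to discretized scores.

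Some restriction on the covariates is natural. Rossellini et al. (2025) show that a learner guaranteeing small calibration error under every joint distribution must return an essentially discrete score. Their class includes discrete covariate distributions, which Assumption 2 excludes. We do not know whether the rate $1/\log n$ persists without the lower density bound in Assumption 3.

# Supplementary materials

We write $\lesssim$ for inequality up to a constant of the kind allowed in Section 2.3, and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Let $P_\beta v$ be the density of the image of $v(x)\,dx$ under $s_\beta$.

By compactness, Assumption 4 holds with $2B$ in place of $B$ on a neighborhood $\Theta^+$ of $\Theta$. For $\beta\in\Theta^+$ and $\Psi\in L^1(\mathbb R)$, integrating first in $x_1$ gives

$$\int_{|x|\le2,\ |x-y|\le r}|\Psi(s_\beta(x))|\,dx\lesssim r^{d-1}\|\Psi\|_1.\tag{5}$$

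In particular $p_\beta\lesssim1$. Set

$$\mathbf v=(fq,q),\qquad u=(\rho_\beta,p_\beta)=P_\beta\mathbf v,\qquad \Phi(\rho,p)=\rho^2/p.$$

Then $V(\beta)=\int w\,\Phi(u)\,ds$. The function $\ell$ is Lipschitz on $\Theta$, uniformly in $f$.

## Appendix A. Proof of Theorem 1

Let $\varphi$ be the standard normal density and let $\psi\in\{\varphi',\varphi''\}$. Let $\chi$ be supported in $\{|x|\le2\}$, with $C^1$ norm $\lesssim1$. For $0<h\le1$, define

$$L_{h,\beta}v(s)=\int\psi_h\{s-s_\beta(x)\}\chi(x)v(x)\,dx.$$

**Lemma A.1** *(i) Uniformly in $\beta\in\Theta^+$,*

$$\|L_{h,\beta}v\|\lesssim\min\{\|v\|,\ h\|v\|_{H^1},\ h^{-1}\|v\|_{H^{-1}}\}.$$

*(ii) Let $h\le\sigma\le1$. Suppose that $\chi$ does not depend on $\beta$, and that $\beta$ has a smooth density $\pi$, compactly supported in $\Theta^+$, with $\|\nabla\pi\|_1\lesssim1/\sigma$. Then*

$$\mathbb E\|L_{h,\beta}v\|^2\lesssim(h/\sigma)^{1/2}\|v\|^2.$$

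**Proof** (i) The first bound follows from Schur's test and (5), and holds for any Schwartz kernel. Write $\psi=\Psi'$ with $\Psi$ Schwartz. Integration by parts gives

$$L_{h,\beta}v(s)=h\int\Psi_h\{s-s_\beta(x)\}\,\partial_{x_1}\Big(\frac{\chi v}{\partial_{x_1}s_\beta}\Big)dx,$$

which proves the second bound. Differentiating the kernel in $x$ shows that the adjoint maps $L^2$ to $H^1$ with norm $\lesssim1/h$. The third bound follows by duality.

(ii) The autocorrelation of $\psi$ has integral zero, so it equals $\Lambda'$ for a Schwartz function $\Lambda$. With $\Delta(\beta)=s_\beta(x)-s_\beta(y)$, the operator $\mathbb E[L_{h,\beta}^*L_{h,\beta}]$ has kernel $\chi(x)\chi(y)\,\mathbb E[(\Lambda')_h(\Delta)]$.

We have $|\nabla\Delta|\gtrsim|x-y|$ and $|\nabla^2\Delta|\lesssim|x-y|$. Integration by parts in $\beta$ gives

$$\big|\mathbb E[(\Lambda')_h(\Delta)]\big|=h\Big|\int\Lambda_h(\Delta)\operatorname{div}\Big(\frac{\pi\nabla\Delta}{|\nabla\Delta|^2}\Big)d\beta\Big|\lesssim\frac h{|x-y|}\int|\Lambda_h(\Delta)|\,(\pi+|\nabla\pi|)\,d\beta.$$

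Use this bound when $|x-y|>r$, and the original expression otherwise. By (5), the integral in $y$ of the absolute kernel is $\lesssim h/(\sigma r)+r^{d-1}$. Take $r=(h/\sigma)^{1/2}$, use $d\ge2$, and apply Schur's test. ∎

**Verifying a finite budget across scales** Split $\mathbf v=\sum_{i\ge0}\mathbf v_i$ by restricting its Fourier transform to $\{|\xi|<2\}$ for $i=0$ and to $\{2^i\le|\xi|<2^{i+1}\}$ for $i\ge1$. Put

$$\mu_i=\min\{2^ih,(2^ih)^{-1}\},\qquad e(h)=\sum_i\mu_i^{1/2}\|\mathbf v_i\|^2.$$

Then $\sum_i\mu_i^{1/2}\lesssim1$, and Plancherel's identity gives

$$\int_0^1e(h)\frac{dh}h\lesssim\|\mathbf v\|^2\lesssim1.\tag{6}$$

Part (i) gives $\|L_{h,\beta}\mathbf v_i\|\lesssim\mu_i\|\mathbf v_i\|$. In the setting of (ii), the geometric mean of the two bounds gives

$$(\mathbb E\|L_{h,\beta}\mathbf v_i\|^2)^{1/2}\lesssim\mu_i^{1/2}(h/\sigma)^{1/8}\|\mathbf v_i\|.$$

Summing over $i$ and applying Cauchy–Schwarz, we obtain

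$$\|L_{h,\beta}\mathbf v\|^2\lesssim e(h),\qquad \mathbb E\|L_{h,\beta}\mathbf v\|^2\lesssim(h/\sigma)^{1/4}e(h).\tag{7}$$

**Verifying a nonnegative decomposition** Let $u^h=\varphi_h*u$, with convolution in $s$. Assumption 3 bounds the second coordinate of $u^h$ below on the support of $w$. There, $\Phi$ and its first three derivatives are bounded at $u^h$. Also, (5) gives $|\nabla_\beta u^h|\lesssim1/h$.

Since $\partial_hu^h=h\,\partial_s^2u^h$, the chain rule and two integrations by parts give

$$\frac d{dh}\int w\,\Phi(u^h)\,ds=h\int w''\Phi(u^h)\,ds-\frac{I_h(\beta)}h,$$

where

$$I_h(\beta)=\int w\,(h\partial_su^h)^\top\Phi''(u^h)\,(h\partial_su^h)\,ds.$$

Convexity of $\Phi$ gives $I_h\ge0$. As $h\to0$, we have $u^h\to u$ almost everywhere and boundedly. Therefore

$$V(\beta)=V_0(\beta)+\int_0^1I_h(\beta)\frac{dh}h,\tag{8}$$

where $V_0=\int w\Phi(u^1)\,ds-\int_0^1h\int w''\Phi(u^h)\,ds\,dh$. The bound on $\nabla_\beta u^h$ shows that $V_0$ is uniformly Lipschitz.

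Let $\chi_0$ be a smooth cutoff equal to one on the unit ball. Then $h\partial_su^h=L_{h,\beta}\mathbf v$ with $\psi=\varphi'$ and $\chi=\chi_0$. Its derivative in $\beta_j$ is $-h^{-1}L_{h,\beta}\mathbf v$ with $\psi=\varphi''$ and $\chi=\chi_0\partial_{\beta_j}s_\beta$. By (7),

$$|\nabla I_h(\beta)|\lesssim e(h)/h\ \text{ on }\Theta,\qquad \mathbb EI_h(\beta)\lesssim(h/\sigma)^{1/4}e(h).\tag{9}$$

The second bound holds for $\beta\in\Theta$ distributed as in Lemma A.1(ii).

**Verifying the volume bound** Choose $\beta^*\in\Theta$ with $J(\beta^*)\le\inf J+\varepsilon/2$. Let $\beta^\circ$ have a fixed smooth density supported in the interior of $\Theta$. For $0<\sigma\le1$, put $\beta^\sigma=\beta^*+\sigma(\beta^\circ-\beta^*)\in\Theta$.

In (8), use the gradient bound in (9) for $h>\sigma$. For $h\le\sigma$, use $I_h(\beta^*)\ge0$ and the second bound in (9). Since $1-\lambda>0$,

$$\mathbb E\{J(\beta^\sigma)-J(\beta^*)\}_+\lesssim\sigma+\int_0^1\min\Big\{\frac\sigma h,\Big(\frac h\sigma\Big)^{1/4}\Big\}e(h)\frac{dh}h.$$

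Sum over $\sigma=2^{-j}$, $j\ge0$. The sum of the minima is bounded uniformly in $h$, so (6) yields

$$\sum_{j\ge0}\mathbb E\{J(\beta^{2^{-j}})-J(\beta^*)\}_+\le A_0$$

for a constant $A_0$. Some $j\le4A_0/\varepsilon$ therefore has a summand at most $\varepsilon/4$. By Markov's inequality, $J(\beta^{2^{-j}})\le\inf J+\varepsilon$ with probability at least $1/2$. The density of $\beta^{2^{-j}}$ is $\lesssim2^{jk}$, so this set has volume $\gtrsim2^{-jk}$. This proves the first assertion.

**A family of alternatives** Now impose Assumption 5. Choose $r_0>0$ so that $q\ge1/B$ and $w(s_\beta(x))\ge c$ for $|x|\le r_0$ and $\beta\in\Theta$. For $v$ supported in this ball with $|v|\le1/(4B)$, set

$$f=\tfrac12+v/q\in[\tfrac14,\tfrac34].$$

Let $T=t_0/2$ with probability $f(X)$ and $T=2t_0$ otherwise. The censored data are a fixed randomization of $(X,\mathbf 1_{\{T\le t_0\}})$, so we may bound statistical distances using these binary observations. Substitution in (2) gives, for every $\lambda$,

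$$J(\beta;v)=J(\beta;0)+\int F(s_\beta(x))v(x)\,dx+(1-\lambda)Q_\beta(v).\tag{10}$$

Here $F=w(1-2g)$, the function $J(\cdot\,;0)$ is Lipschitz, and

$$Q_\beta(v)=\int w\,(P_\beta v)^2/p_\beta\,ds\asymp\|P_\beta v\|^2.$$

Fix a unit vector $\omega$ and a constant $r\le r_0/2$. In the coordinates $x=r(t\omega+y)$ with $y\perp\omega$, consider

$$v(x)=\frac{H(t)\eta(y)}{4B}.\tag{11}$$

Here $|H|\le1$ is supported in $[0,1]$. The function $\eta\not\equiv0$ is smooth, radial and supported in the unit ball of $\mathbb R^{d-1}$, with $|\eta|\le1$. Its one-dimensional marginal $\bar\eta$ is nonzero, because the Fourier transform of $\eta$ is radial.

Let $\alpha\in[0,\pi/2]$ be the angle between the lines spanned by $b$ and $\omega$. Let $\mathcal E(\alpha)$ be the squared $L^2$ norm of the image of $H(t)\bar\eta(y_1)\,dt\,dy_1$ under $t\cos\alpha+y_1\sin\alpha$. By scaling, $Q_\beta(v)\asymp r^{2d-1}\mathcal E(\alpha)$, with constants independent of $r$.

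**Verifying sharpness** Choose $\eta$ with vanishing moments of all orders below $d$, for example a multiple of an iterated Laplacian of a radial bump. Fix an integer $N$, and let $H=1$ on $[0,1/2]$. Divide $[1/2,1]$ into $N$ equal blocks, and divide block $i$ into $2^i$ equal cells. On each cell, let $H$ be the indicator of either its left or its right half. We claim that, whichever halves are chosen,

$$\mathcal E(0)=0,\qquad \mathcal E(\alpha)\gtrsim\sin\alpha,\qquad \mathcal E(\alpha)\gtrsim1/N\ \text{ for }\alpha\ge2^{-N}.\tag{12}$$

The first statement holds because $\int\eta=0$.

Call a jump of $H$ at $t^*$ *isolated* if no other jump is closer than $2\tan\alpha$. Let $\Xi(z)=\int_{-\infty}^z\bar\eta$, a nonzero function supported in $[-1,1]$. For an isolated jump and $|z-t^*\cos\alpha|<\sin\alpha$, the image density is

$$\pm\frac1{\cos\alpha}\,\Xi\Big(\frac{z-t^*\cos\alpha}{\sin\alpha}\Big).$$

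These windows are disjoint, so each isolated jump contributes at least $\|\Xi\|^2\sin\alpha$ to $\mathcal E(\alpha)$.

If $\tan\alpha\le1/4$, the jump at zero is isolated. If $\tan\alpha>1/4$, let $\mathcal F$ denote the Fourier transform and note that $|\mathcal FH|\ge1/4$ on $[-1,1]$. Plancherel's identity then gives

$$\mathcal E(\alpha)\gtrsim\int_{-1}^1|\mathcal F\bar\eta(\xi\sin\alpha)|^2d\xi\gtrsim1,$$

because $\mathcal F\bar\eta$ is entire and nonzero. This proves the second statement in (12), and also the third when $\tan\alpha>1/(16N)$.

In the remaining case, take the largest $i\le N$ with $2^{-i}/(8N)\ge\tan\alpha$. The $2^i$ cell midpoints in block $i$ are isolated jumps, and $2^i\gtrsim1/(N\tan\alpha)$. This completes (12).

Taylor expansion in $y$ bounds the linear term in (10) by a constant times $r^d(r\sin\alpha)^d\le r^{2d}\sin\alpha$. By (12), a small fixed $r$ makes this at most $(1-\lambda)Q_\beta(v)/2$. Hence

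$$J(\beta;v)=J(\beta;0)\ \text{ if }\alpha=0,\qquad J(\beta;v)\ge J(\beta;0)+c/N\ \text{ if }\alpha\ge2^{-N}.\tag{13}$$

Let $\omega$ be the slope direction of a minimizer of $J(\cdot\,;0)$, and let $N=\lfloor c/(2\varepsilon)\rfloor$. Every $\varepsilon$-minimizer of $J(\cdot\,;v)$ then has $\alpha<2^{-N}$. Such coefficients have volume $\lesssim2^{-N(d-1)}$. ∎

## Appendix B. Proof of Theorem 2

**Verifying the upper bound in (a)** Let $\beta$ be uniform on $\Theta$, and let $h=n^{-1/2}$. The uniform density is dominated by a multiple of a fixed smooth density on $\Theta^+$, so Lemma A.1(ii) applies with $\sigma=1$. We have

$$u-u^h=-\int_0^h(\varphi'')_t*u\,\frac{dt}t.$$

The lemma and Minkowski's inequality therefore give

$$\mathbb E\|u-u^h\|^2+\mathbb E\|h\partial_su^h\|^2\lesssim h^{1/2}.$$

Let $\bar u$ be the average of $u$ on each bin. Poincaré's inequality yields

$$\|u-\bar u\|\le\|u-u^h\|+\|h\partial_su^h\|.$$

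On each bin that meets the support of $w$, replace $w$ by $w(s_I)$ and expand $\Phi(u)$ about $\bar u$. The linear term integrates to zero. So the population version of the sum in (3) differs from $V(\beta)$ by $\lesssim h+\|u-\bar u\|^2$.

The function $\Phi$, with $\Phi(0,0)=0$, is Lipschitz on the cone $\{0\le\rho\le Bp\}$. There are $\lesssim1/h$ relevant bins, so Cauchy–Schwarz bounds the expected sampling error of the sum by a constant times $(nh)^{-1/2}$. The first term of (3) has error $\lesssim n^{-1/2}$. Altogether, $\mathbb E|\widehat J(\beta)-J(\beta)|\lesssim n^{-1/4}$. For the candidates $\beta^{(1)},\dots,\beta^{(M)}$,

$$\mathbb E\max_{j\le M}|\widehat J(\beta^{(j)})-J(\beta^{(j)})|\lesssim Mn^{-1/4}\lesssim n^{-1/8}.$$

This proves the second bound in (a).

Apply Theorem 1 with $\varepsilon=2A/\log M$. The probability that no candidate is an $\varepsilon$-minimizer is at most $e^{-\sqrt M}$. Since $J$ is bounded, the regret is $\lesssim1/\log M+e^{-\sqrt M}+n^{-1/8}$.

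**Verifying the lower bound in (a)** Use the construction leading to (13), with $N=\lceil5\log_2n\rceil$. Call block $i$ *fine* if $2^i>n^3$. Choose the halves in fine blocks by independent fair coins, and fix all other halves.

The set $\Theta$ contains a ball of radius $\gtrsim1/n$ within distance $\lesssim1/n$ of a minimizer of $J(\cdot\,;0)$. Choose two points in this ball whose slope directions $\omega_1,\omega_2$ make an angle $2^{1-N}$. Let $v_1,v_2$ be the corresponding functions (11).

Every $\beta$ has a slope at angle at least $2^{-N}$ from one of the $\omega_j$. By (13), its regret under that $v_j$ is at least $c/N-O(1/n)$, whatever the coins. It remains to show that the two mixture distributions of the data are close.

The probability that two observations fall in the same fine cell is $\lesssim n^2\cdot n^{-3}$. Otherwise the observations use different coins. Their outcomes are then distributed as if $H$ were $1/2$ on all fine blocks. Let $\bar v_j$ be $v_j$ with this replacement.

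The function $\bar v_1$ has variation $\lesssim n^3$, and $\bar v_2$ is its rotation by the angle $2^{1-N}$. Thus $\|\bar v_1-\bar v_2\|_1\lesssim n^32^{-N}\le n^{-2}$. It follows that the two mixtures of $n$ observations are within $O(1/n)$ in total variation. Under one of them, any procedure has regret $\gtrsim1/N$ with probability at least $1/2-O(1/n)$.

**Verifying (b)** Here $J=\ell$, so minimize its sample version over $\Theta$. The summands are bounded and Lipschitz in a finite-dimensional parameter. Their expected uniform deviation is therefore $O(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**Verifying (c)** In (11), take $\eta\ge0$ and $r=r_0/2$. Divide $[0,1]$ into $n^3$ equal cells. Let $H$ be $+1$ on one half of each cell and $-1$ on the other, according to independent fair coins. By the collision argument above, the mixture is within $O(1/n)$ of the data distribution for $v=0$.

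The primitive of $H$ is bounded by $n^{-3}$ and vanishes outside $[0,1]$. Integration by parts in $t$ shows that the linear term in (10) is $O(n^{-3})$ and that $\|P_\beta v\|_\infty\lesssim n^{-3}/\sin\alpha$. Hence $Q_\beta(v)\lesssim n^{-2}$ for $\alpha\ge n^{-2}$, whereas $Q_\beta(v)\gtrsim1$ for $\alpha=0$.

Choose $\omega_1,\omega_2$ as before, now at angle $2n^{-2}$. Since $1-\lambda<0$, a slope at angle at least $n^{-2}$ from $\omega_j$ has regret $\gtrsim1$ under the $j$th mixture. The same two-hypothesis argument proves (c). ∎

With $\lambda=0$, this last construction also shows that, under Assumptions 1–5, no prespecified $\theta(\beta)$ has a uniformly consistent estimator.

## Appendix C. Proof of Theorem 3

For the upper bounds, put $\nu=1$ if $d=3$ and $\nu=3/2$ if $d\ge4$. Regard $u$ as a function of $(\beta,s)$. Let $\partial$ denote its gradient in these variables, and let $\|\cdot\|$ be the norm in $L^2(\Theta\times\mathbb R)$. In this appendix, $u^h=K_h*u$.

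**Verifying average smoothness** We have $\mathcal F(P_\beta v)(\xi)=e^{-i\xi\beta_0}\mathcal Fv(\xi b)$. Since $|b|\asymp1$, polar coordinates give

$$\int_\Theta\int|\xi|^{d-1}|\mathcal F(P_\beta v)(\xi)|^2\,d\xi\,d\beta\lesssim\int v^2.$$

Also, $\partial_{\beta_0}u=-\partial_su$ and $\partial_{b_j}u=-\partial_sP_\beta(x_j\mathbf v)$. Use $|1-\mathcal FK(h\xi)|\lesssim\min(1,h^2\xi^2)$ and (5). For all $h\le1$,

$$\|\partial u\|\lesssim1,\qquad \|u-u^h\|+h\|\partial(u-u^h)\|\lesssim h^\nu,\qquad |\partial u^h|\lesssim1/h.\tag{14}$$

**Verifying linearization** Let $\Gamma(\rho,p)=\rho/\varsigma(p)$. This function and its first three derivatives are bounded on the cone $\{0\le\rho\le Bp\}$, which contains $u$, $u^h$ and their estimates. The function $\gamma=\Gamma(u)$ is the calibration curve on the support of $w$.

Put $\Delta_j=(\widehat\rho_j,\widehat p_j)-u^h$ and decompose

$$e_j=\widehat\gamma_j-\gamma=e_0+l_j+r_j,\qquad e_0=\Gamma(u^h)-\Gamma(u),\qquad l_j=\Gamma'(u^h)\Delta_j.$$

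The chain rule and Taylor's theorem give the pointwise bounds

$$\begin{aligned}
|e_0|+h|\partial e_0|&\lesssim|u-u^h|+h|\partial(u-u^h)|,\\
|l_j|+h|\partial l_j|&\lesssim|\Delta_j|+h|\partial\Delta_j|,\\
|r_j|+h|\partial r_j|&\lesssim|\Delta_j|^2+h|\Delta_j||\partial\Delta_j|.
\end{aligned}$$

Both $\Delta_j$ and $h\partial\Delta_j$ are centered sample means whose summands have size and variance $\lesssim1/h$. As $nh\ge1$, their fourth moments are $\lesssim(nh)^{-2}$. All these functions vanish for $s$ outside a fixed interval. Writing $\|e\|_*^2=\mathbb E\|e\|^2+h^2\mathbb E\|\partial e\|^2$, we get

$$\|e_0\|_*\lesssim h^\nu,\qquad \|l_j\|_*\lesssim(nh)^{-1/2},\qquad \|r_j\|_*\lesssim(nh)^{-1}.\tag{15}$$

Let $\epsilon=h^\nu+(nh)^{-1/2}$ and $Z_\beta=w(g-\gamma)(g+\gamma-2Y)$. Let $\mathbb P_3$ denote the third-fold mean, and let $P$ denote expectation over a new observation. Then

$$\widehat\theta-\theta=(\mathbb P_3-P)Z_\beta+\mathrm{Rem},\qquad \mathrm{Rem}=(\mathbb P_3-P)(\widehat Z_\beta-Z_\beta)-P[we_1e_2].$$

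Derivatives below are weak derivatives. The chain rule for evaluation at $s=s_\beta(X)$ follows by smooth approximation, since $p_\beta$ is bounded.

**Verifying the remainder bound** We have $\widehat Z_\beta-Z_\beta=w\{(Y-\gamma)(e_1+e_2)-e_1e_2\}$. The $e_j$ are bounded, and $|\partial\gamma|\lesssim h^{-1}+|\partial e_0|$. Thus (15) gives

$$\mathbb E\int_\Theta P|\nabla_\beta(\widehat Z_\beta-Z_\beta)|^2\,d\beta\lesssim\epsilon^2/h^2.\tag{16}$$

The gradient of the first term of $\mathrm{Rem}$ therefore has expected $L^1(\Theta)$ norm $\lesssim\epsilon/(h\sqrt n)$.

The gradient of $P[we_1e_2]$ is a finite sum of integrals in $s$ of $e_1e_2$, $e_1\partial e_2$ and $e_2\partial e_1$, with bounded deterministic coefficients. Fix $\beta$, and let $\phi(s)$ be independent of fold $j$. Then $\int\phi\,l_j\,ds$ and $h\int\phi\,\partial l_j\,ds$ are conditionally centered sample means. By Young's convolution inequality and $p_\beta\lesssim1$, their conditional variances are $\lesssim n^{-1}\int\phi^2ds$.

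Apply this first to the terms containing $l_2$, and then to the remaining terms containing $l_1$. They contribute $\lesssim\epsilon/(h\sqrt n)$. Cauchy–Schwarz and (15) bound all other terms, giving

$$\mathbb E\int_\Theta|\nabla\mathrm{Rem}|\,d\beta\lesssim\frac\epsilon{h\sqrt n}+h^{2\nu-1}+\frac1{n^2h^3}\lesssim\begin{cases}n^{-2/5},&d=3,\\ n^{-11/20},&d\ge4.\end{cases}\tag{17}$$

By (14), the gradient of $(\mathbb P_3-P)Z_\beta$ contributes $\lesssim n^{-1/2}$. Finally, convexity of $\Theta$ gives, for $t\ge1$ and $\phi\in W^{1,t}(\Theta)$,

$$\int_{\Theta_a}|\phi(\beta+a)-\phi(\beta)|^t\,d\beta\le|a|^t\int_\Theta|\nabla\phi|^t\,d\beta.\tag{18}$$

Taking $t=1$ and $\phi=\widehat\theta-\theta$ proves the upper bounds.

This argument uses only $0\le Y\le B$. With an independent $\widehat G$, it applies conditionally to the regression function $\widetilde f$ of the modified outcome, where $\|\widetilde f-f\|_\infty\lesssim\sup|\widehat G-G|$. Now $V$ is a quadratic form in $f$, and the proof of (14) gives $\int_\Theta|\nabla V|\lesssim\|f\|_\infty^2$ for every bounded $f$. By polarization, $\nabla V$ changes by $\lesssim\|\widetilde f-f\|_\infty$ in $L^1(\Theta)$. The same holds for $\nabla\ell$, which proves the claim in Section 2.4.

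**Verifying coverage** Let $d\ge4$. By (14) and Chebyshev's inequality, the set $\{|\partial u|>A/h\}$ has measure $\lesssim h^3$ for every $h\le1$. Hence $\partial u$ is bounded in $L^{5/2}$.

Put $W=(Z_{\beta+a}-Z_\beta)/|a|$, and define $\widehat W$ likewise. With $\beta$ uniform on $\Theta_a$, (16) and (18) give

$$\mathbb E|W|^{5/2}\lesssim1,\qquad \mathbb E|\widehat W-W|^2\lesssim n^{-1/10}.$$

These imply the length bound. Let $\sigma^2=\operatorname{Var}(W\mid\beta)$. The von Bahr–Esseen moment inequality with exponent $5/4$ shows that the sample variance of $W$ is $\sigma^2+O_P(n^{-1/5})$. Together with (17), this gives

$$\frac{\widehat\sigma}{|a|}=\sigma+O_P(n^{-1/20}),\qquad \frac{\widehat\delta-\delta}{|a|}=(\mathbb P_3-P)W+O_P(n^{-11/20}).$$

The additional term in $\widehat{\mathrm{CI}}$ absorbs both errors.

With probability tending to one, $\mathbb E[|W|^{5/2}\mid\beta]\le\log n$. If $\sigma\ge(\log n)^{-2}$, the Berry–Esseen bound for moments of order $5/2$ gives a normal approximation error $\lesssim(\log n)^6n^{-1/4}$. If $\sigma<(\log n)^{-2}$, Chebyshev's inequality gives $(\mathbb P_3-P)W=o_P\{1/(\sqrt n\log n)\}$. All these bounds are uniform, so coverage follows.

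**Verifying the lower bounds for $d=2,3$** We use (10) with $\lambda=0$. Put $h=n^{-2/(2d-1)}$. Cover the unit sphere by $N\asymp h^{-(d-1)}$ caps of radius $h$, with centers $\omega_j$. We will choose large constants $A_1,A_2$ and a small constant $c_1$, in that order.

Let $\zeta_j(x)$ take independent fair signs on the slabs $\{mA_1h\le\omega_j^\top x<(m+1)A_1h\}$, $m\in\mathbb Z$. Let $\tau_j$ be fair variables in $\{0,1\}$. All these variables are independent. With $\kappa^2=c_1/N$ and $D=\{|x|\le r_0\}$, define

$$v=\frac{\mathbf 1_D}{5B}\operatorname{Im}\prod_{j=1}^N(1+i\kappa\tau_j\zeta_j).$$

Products of this form go back to Salem and Zygmund (1947). The modulus of the product is at most $e^{c_1/2}\le1.01$, so $v$ is admissible.

Fix a small ball $\Theta'$ in the interior of $\Theta$. Let $a$ change only the slope, have length $A_2h$, and be orthogonal to the slope at the center of $\Theta'$. For $\beta\in\Theta'$, the slopes of $\beta$ and $\beta+a$ make an angle at least $cA_2h$.

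Fix such a $\beta$, and a cap $j$ containing $b/|b|$. Condition on all variables with other indices, and let $\Pi$ be the product with factor $j$ omitted. Then

$$v=v^0+\tau_jz,\qquad z=\frac\kappa{5B}\mathbf 1_D\,\zeta_j\operatorname{Re}\Pi,$$

where $v^0$ is fixed. The average of $\operatorname{Re}\Pi$ over $D$ has mean one and is at most $1.01$. It is therefore at least $1/2$ with probability above $0.98$. We work on this event and establish three facts.

*First, $z$ is large in the direction of $\beta$.* Test $z$ against the sign function obtained from $\zeta_j$ by replacing $\omega_j$ with $b/|b|$. This is a function of $s_\beta$, and it agrees with $\zeta_j$ on $D$ outside a set of volume $\lesssim1/A_1$. For large $A_1$, Cauchy–Schwarz gives $Q_\beta(z)\ge c_2\kappa^2$ for every choice of signs, where $c_2>0$ is a constant.

*Second, $z$ is small in the direction of $\beta+a$.* Let $z_m$ be the restriction of $z$ to slab $m$. A level set of $s_{\beta+a}$ meets that slab within $D$ in area $\lesssim A_1/A_2$. By independence of the signs,

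$$\mathbb EQ_{\beta+a}(z)\lesssim\sum_m\|P_{\beta+a}z_m\|_\infty\|z_m\|_1\lesssim\kappa^2A_1/A_2.$$

For large $A_2$, we have $Q_{\beta+a}(z)\le c_2\kappa^2/2$ with probability at least $0.9$.

*Third, the data do not reveal $\tau_j$.* We use the second-moment method (Ingster and Suslina, 2003). Put $f^0=1/2+v^0/q$ and $t_m=\int z_m^2/\{qf^0(1-f^0)\}\,dx$, so that $\sum_mt_m^2\lesssim\kappa^4A_1h$. With independent fair signs $\epsilon_m$, the divergence between the data distributions for $\tau_j=1$ and $\tau_j=0$ satisfies

$$1+\chi^2=\mathbb E\Big(1+\sum_m\epsilon_mt_m\Big)^n\le\exp\Big(\frac{n^2}2\sum_mt_m^2\Big)\le\exp(Ac_1^2A_1).$$

For small $c_1$, their total variation distance is at most $0.1$.

Changing $\tau_j$ from zero to one changes $\delta(\beta,a)$ by $Q_{\beta+a}(z)-Q_\beta(z)$ plus a term linear in $z$. By the symmetry $z\mapsto-z$, the change is at most $-c_2\kappa^2/2$ with probability at least $0.45$. Hence any estimator errs by at least $c_2\kappa^2/4$ with conditional probability at least $(0.45-0.1)/2$.

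The prior does not depend on $\beta$. Integrating over $\Theta'$ and dividing by $|a|$ gives

$$\mathcal C_n\gtrsim h^{d-2}=n^{-2(d-2)/(2d-1)}.$$

This is a constant for $d=2$, and $n^{-2/5}$ for $d=3$.

**Verifying the parametric lower bound** Take a fixed $v$ of the form (11), with $H\ge0$ smooth and nonzero, $\int\eta=0$, and $\omega$ the slope direction of an interior point of $\Theta$. Then $Q_\beta(v)$ is continuous in $\beta$ and vanishes at $\alpha=0$. It is positive for $\alpha>0$, since $\mathcal FH(\xi\cos\alpha)\,\mathcal F\bar\eta(\xi\sin\alpha)$ is not identically zero.

So there are a fixed $a$ and an open subset of $\Theta_a$ on which $Q_{\beta+a}(v)-Q_\beta(v)\ge c$. Under the perturbation $tv$, the target $\delta(\beta,a)$ is quadratic in $t$ with this leading coefficient.

Let $t_n=c_3/\sqrt n$. At least one of the pairs $t\in\{0,t_n\}$ and $t\in\{1/2,1/2+t_n\}$ separates the target by $\gtrsim t_n$. Within either pair, the Kullback–Leibler divergence of the samples is $\lesssim c_3^2$. Take $c_3$ small, put the uniform prior on these four values, and apply the two-point bound at each $\beta$. Integration gives $\mathcal C_n\gtrsim n^{-1/2}$. ∎
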